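# A Short Proof of the Classification Thresholds for Graph Attention with Edge Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fountoulakis, He, Lattanzi, Perozzi, Tsitsulin and Yang gave thresholds for perfect node classification by graph attention on the contextual stochastic block model, one for clean and one for noisy edge features. We treat both regimes with one elementary argument. It needs no estimates of attention coefficients or degrees, and no theory of Gaussian processes. We fix the node features, perturb the edge probabilities at one node, and apply the Cauchy–Schwarz inequality. This proves the clean theorem in full, under weaker hypotheses. The noisy theorem turns out to be false as stated when the two edge probabilities are very close. We give counterexamples and prove it under two side conditions, both automatic when $|p-q|=\Omega(p+q)$.

## 1 Introduction

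Many datasets consist of a graph together with features on its nodes and edges. A graph neural network labels a node by aggregating the features of its neighbors. Graph convolution [9] gives all neighbors the same weight, while graph attention [11] computes the weights from the data. It is natural to ask how informative the edge features must be for this freedom to help.

### 1.1 Motivation and goals

Fountoulakis et al. [6] study this question on the contextual stochastic block model (CSBM) [4]. Their main results, Theorems 2 and 4 of [6], say when one attention layer classifies every node correctly and when it fails to.

Their proofs first describe the attention coefficients on a typical graph. This takes three concentration results for neighborhoods, four claims about sets of typical edges, a dyadic estimate for sums of exponentials, and two propositions on the coefficients. Each negative result then uses Sudakov's minoration and Borell's inequality.

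Our goal is a proof that needs none of these steps. It rests on two observations. First, the softmax denominator does not affect the sign of the output, so each node is classified by the sign of a sum of independent terms. Second, if we condition on the labels and node features rather than on the graph, then each remaining random variable affects only two nodes.

### 1.2 Contributions

1. *One threshold for edge features of any quality.* Theorem 1 gives a positive and a negative result covering clean features, noisy features, the range between them, and graph convolution. Its proof uses two short lemmas, proved here, and the inequalities of Markov, Chebyshev and Cauchy–Schwarz.
2. *Clean edge features.* Both parts of [6, Theorem 2] follow at once, with the same thresholds and probability bounds.
3. *Noisy edge features.* Each part of [6, Theorem 4] has a counterexample with $|p-q|=o(p+q)$. We prove each part under a side condition that cannot be dropped.

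## 2 Relevant Work

The closest work is [6], and we know of no other proof of its theorems. We take from it the model, the statements, and the directions $w$ and $s$ used in the positive result. We use none of its lemmas. Its Sudakov–Borell argument comes from the analysis of graph convolution in [2], and some of its estimates for attention coefficients come from [7].

Later papers consider related settings. Ma et al. [10] analyze attention computed from node features, and a ratio of the same form as the one in our (5) appears in their calculation of the mean output. Wang and Wang [12] find sharp thresholds for semi-supervised exact recovery on the CSBM without edge features.

Our tools are classical. Bounding a probability from below by a change of measure goes back to Cramér [3, Section 2.2], and Yun and Proutiere [13] use this method for misclassification in block models. Proving that one node errs with probability well above $1/n$, and then decoupling the nodes, is a familiar plan in exact recovery [1]. Our decoupling lemma is a special case of Finner's inequality [5]; see also the read-$k$ bound in [8]. What we add is the order of conditioning and a perturbation of the edge probabilities whose cost matches the threshold of [6].

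## 3 Preliminaries

### 3.1 The contextual stochastic block model with edge features

The labels $y_1,\dots,y_n$ are independent and uniform in $\{-1,1\}$. Put $p_{ij}=p$ if $y_i=y_j$ and $p_{ij}=q$ otherwise. Given the labels, the edge indicators, node features and edge features are
$$
a_{ij}\sim\mathrm{Ber}(p_{ij}),\qquad x_i=y_i\mu+\sigma g_i,\qquad E_{ij}=y_iy_j\nu+\zeta f_{ij}.
$$
Here $\sigma,\zeta>0$, and $g_i,f_{ij}$ are standard Gaussian vectors. All draws are independent, except that $a_{ij}=a_{ji}$ and $E_{ij}=E_{ji}$. As in the model and proofs of [6], there are no self-loops. For convenience we draw $E_{ij}$ even when $a_{ij}=0$.

### 3.2 Assumptions

Following [6], we assume that $p,q=\Omega(\log^2 n/n)$ and that $\zeta$ is constant. The other parameters may depend on $n$, and all statements are for sufficiently large $n$. We write
$$
m=\max(p,q),\qquad \Gamma=\frac{|p-q|}{p+q},\qquad \kappa=\frac{\|\nu\|}{\zeta},\qquad \rho=\sqrt{\frac{\log n}{nm}}.
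$$
The density assumption gives $\rho\to0$.

### 3.3 Graph attention

An attention function $\Psi$ produces the outputs
$$
\hat x_i=\frac{\sum_{j\ne i}a_{ij}\,e^{\Psi(E_{ij})}\,x_j}{\sum_{j\ne i}a_{ij}\,e^{\Psi(E_{ij})}},
$$
with $\hat x_i=0$ at an isolated node. Given a unit vector $w$, node $i$ is classified correctly if $y_iw^T\hat x_i>0$. The classification is *perfect* if this holds for all $i$.

Let $\mathcal F_L$ be the set of functions $\Psi(E)=\phi(s^TE/\zeta)$ with $\|s\|=1$ and $\phi$ an $L$-Lipschitz function. The attention functions of [6, Section 3.3 and Appendix C] lie in $\mathcal F_L$ for a constant $L$. The class $\mathcal F_0$ gives graph convolution. Both $\Psi$ and $w$ may depend on $n$ and the model parameters, but not on the sample.

## 4 Results

We state the general result first and then specialize it to the two regimes. Complete proofs are in the appendix.

### 4.1 Edge features of any quality

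We measure the signal in the node features and in the edges by
$$
\theta=\min\{1,\|\mu\|/\sigma\},\qquad \Delta_L=\min\{1,\Gamma+L\kappa\}.
$$

**Theorem 1.** *There are absolute constants $C,c>0$ such that the following holds for each fixed $L\ge0$.*

1. *If $L\le1$ and $\theta\Delta_L\ge C\rho$, then for some $\Psi\in\mathcal F_L$ and unit vector $w$ the classification is perfect with probability at least $1-1/n$.*
2. *If $\theta\Delta_L\le\frac13\rho\sqrt{1-m}$, then for every $\Psi\in\mathcal F_L$ and unit vector $w$ the classification is perfect with probability at most $2\exp(-c(1-m)\log n)$.*

*Proof sketch.* Part 1 is a Chernoff bound and a union bound. For part 2, fix the labels and node features. At a node $i$, lower the probability of each helpful edge by $\tau\sqrt{p_{ij}}$ and raise that of each harmful edge by $\tau\sqrt{p_{ij}}$, where $\tau^2=(1-m)\log n/(2n)$. Below the threshold this outweighs the signal, so a typical node errs with constant probability. The likelihood ratio has second moment at most $\sqrt n$, so the node errs with probability $\Omega(n^{-1/2})$ in the original model. Since each edge affects only two nodes, some node errs.

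*Discussion of Theorem 1.* For $L\ge1$ we have $\mathcal F_1\subseteq\mathcal F_L$ and $\Delta_L\le L\Delta_1$. Thus the two parts match up to constants for every fixed $L$ when $m$ is bounded away from $1$. Comparing $\Delta_1$ with $\Delta_0=\Gamma$ shows what attention gains over convolution.

### 4.2 Clean edge features

In [6] the edge features are called clean if $\|\nu\|=\omega(\zeta\sqrt{\log|\mathcal E|})$, where $\mathcal E$ is the edge set. We need only $\|\nu\|\ge\zeta$.

**Theorem 2.** *Suppose that $\|\nu\|\ge\zeta$, and fix $L\ge0$.*

1. *If $\|\mu\|\ge C\sigma\sqrt{\frac{\log n}{nm}}$, then some $\Psi\in\mathcal F_1$ and unit vector $w$ give perfect classification with probability at least $1-1/n$.*
2. *If $\|\mu\|\le\frac{\sigma}{3}\sqrt{\frac{\log n}{nm}(1-m)}$, then for every $\Psi\in\mathcal F_L$ and unit vector $w$, perfect classification fails with probability at least $1-2\exp(-c(1-m)\log n)$.*

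*Discussion of Theorem 2.* This contains [6, Theorem 2]. A constant replaces the diverging factor in part 1, and part 2 does not need the hypothesis $m\le1-36\log n/n$. The proof of part 2 in [6] treats one constructed attention function, while ours treats the whole class.

### 4.3 Noisy edge features

The edge features are called noisy if $\|\nu\|\le K\zeta$ for a constant $K$. In this regime [6, Theorem 4] asserts success when $\|\mu\|=\omega(\sigma\rho/\Gamma)$, and failure when $\|\mu\|\le K'\sigma\rho\sqrt{1-m}/\Gamma$ for some constant $K'$. Both assertions need a correction when $\Gamma\to0$.

**Proposition 3.** *Let $p=1/2$.*

1. *Take $q=1/2-1/n$, $\nu=0$ and $\|\mu\|=n\sigma$. Then $\|\mu\|=\omega(\sigma\rho/\Gamma)$. Yet for each fixed $L$, every $\Psi\in\mathcal F_L$ and $w$ give perfect classification with probability $o(1)$.*
2. *Take $q=1/2-n^{-1/4}$, $\|\nu\|=\zeta$ and $\|\mu\|=n^{-1/3}\sigma$. Then $\|\mu\|=o(\sigma\rho\sqrt{1-m}/\Gamma)$. Yet some $\Psi\in\mathcal F_1$ and $w$ give perfect classification with probability at least $1-1/n$.*

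The corrected theorem keeps the original thresholds and adds one condition to each part.

**Theorem 4.** *Suppose that $\|\nu\|\le K\zeta$ and $p\ne q$, and fix $L\ge0$.*

1. *Assume $\Gamma+\kappa\ge C\rho$. If $\|\mu\|\ge C\sigma\frac{p+q}{|p-q|}\sqrt{\frac{\log n}{nm}}$, then some $\Psi\in\mathcal F_1$ and unit vector $w$ give perfect classification with probability at least $1-1/n$. When $\Gamma\ge C\rho$, graph convolution suffices.*
2. *Assume $\kappa\le K_0\Gamma$ for a constant $K_0$, and put $K'=1/(3+3LK_0)$. If $\|\mu\|\le K'\sigma\frac{p+q}{|p-q|}\sqrt{\frac{\log n}{nm}(1-m)}$, then for every $\Psi\in\mathcal F_L$ and unit vector $w$, perfect classification fails with probability at least $1-2\exp(-c(1-m)\log n)$.*

*Both added assumptions hold automatically if $|p-q|=\Omega(p+q)$.*

*Discussion of Theorem 4.* The added assumptions are of the right order when $m$ is bounded away from $1$. If $\Gamma+\kappa=o(\rho)$, then Theorem 1 gives failure for every $\mu$. If $\Gamma+\kappa\ge C\rho$ and $\kappa/\Gamma\to\infty$, then $\Delta_1/\Gamma\to\infty$. In that case Theorem 1 gives success at $\|\mu\|=K'\sigma\rho\sqrt{1-m}/\Gamma$ for every constant $K'>0$.

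Two steps in [6, Appendix C] break down for small $\Gamma$. The positive part replaces $p(1\pm o(1))-q(1\pm o(1))$ by $(p-q)(1\pm o(1))$. The negative part passes from a ratio $O(p/q)$ between the intra- and inter-class attention masses to a difference $O(\Gamma)$.

## 5 Conclusion

The thresholds for clean and noisy edge features both come from comparing $\theta\Delta_L$ with $\rho$. This comparison can be made without describing the attention coefficients, so we neither use nor reprove the auxiliary Propositions 1 and 3 of [6]. It also shows that noisy edge features can help substantially when $p$ and $q$ are close.

As in [6], our negative results concern $w$ and $\Psi$ chosen independently of the sample. We have not treated trained parameters or optimized the constants.

## A Elementary results

**Lemma A.1** (Chernoff bound). *Let $\xi_1,\dots,\xi_N$ be i.i.d. with $\mathbb E\xi_1\ge\delta$ and $\mathbb E[\xi_1^2e^{|\xi_1|}]\le v$, where $0<\delta\le v$. Then*
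$$
P\Big(\sum_j\xi_j\le N\delta/2\Big)\le e^{-N\delta^2/(8v)}.
$$

*Proof.* Put $\lambda=\delta/(2v)\le1$. Taylor's theorem gives $\mathbb Ee^{-\lambda\xi_1}\le1-\lambda\delta+\lambda^2v/2$. By Markov's inequality the probability is at most $\exp(N(-\lambda\delta/2+\lambda^2v/2))$, which is the stated bound. ∎

**Lemma A.2** (Finner [5]). *Attach independent random variables $Z_{ij}=Z_{ji}$ to the pairs of distinct nodes. If each event $F_i$ is determined by $(Z_{ij})_{j\ne i}$, then $P(\bigcap_iF_i)\le\prod_iP(F_i)^{1/2}$.*

*Proof.* Start with $G_i=\mathbf 1_{F_i}$ and go through the pairs one at a time. At the pair $\{i,j\}$, let $\mathbb E_{ij}$ denote integration over $Z_{ij}$. Replace $G_i$ and $G_j$ by $(\mathbb E_{ij}G_i^2)^{1/2}$ and $(\mathbb E_{ij}G_j^2)^{1/2}$. No other factor depends on $Z_{ij}$, so by Cauchy–Schwarz $\mathbb E\prod_kG_k$ does not decrease. Each $\mathbb EG_k^2$ is unchanged. At the end, $G_k$ is therefore the constant $P(F_k)^{1/2}$. ∎

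We also use the one-sided Chebyshev (Cantelli) inequality. If $T$ has mean $M<0$ and variance at most $D$, then $P(T\le0)\ge M^2/(M^2+D)$.

## B Proof of Theorem 1

Throughout, $z$ is a standard normal variable and $V=\mathbb E[(1+|z|)^2e^{1+|z|}]\ge1$ is an absolute constant.

Rescale the projected node features as
$$
u_j=\frac{w^Tx_j}{\max(|w^T\mu|,\sigma)}=ty_j+rz_j .
$$
The $z_j=w^Tg_j$ are independent standard normals, $|t|\le\theta$, and $\max(|t|,r)=1$. Hence
$$
|u_j|\le1+|z_j|,\qquad \mathbb Eu_j^2\le2,\qquad \mathbb Eu_j^4\le10,\qquad \mathbb E\big[|u_j|\,\big|\,y\big]\ge\tfrac34 .\tag{1}
$$
For the last bound, symmetry of $z$ gives $\mathbb E|t+rz|=\mathbb E\max(|t|,r|z|)\ge\sqrt{2/\pi}$.

Put $h_{ij}=e^{\Psi(E_{ij})}$. Node $i$ is classified correctly exactly when
$$
T_i:=\sum_{j\ne i}a_{ij}h_{ij}\,y_iu_j>0 .
$$
For fixed $i$, the tuples $(y_iy_j,a_{ij},h_{ij},y_iu_j)$, $j\ne i$, are i.i.d. Indeed, they are i.i.d. given $y_i$, and their law does not depend on $y_i$.

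The conditional mean $\bar h_{ij}=\mathbb E[h_{ij}\mid y]$ takes a value $h_+$ when $y_i=y_j$ and a value $h_-$ otherwise. Each summand of $T_i$ has mean
$$
\mathbb E[p_{ij}\bar h_{ij}\,y_iu_j]=\frac t2\,(ph_+-qh_-).\tag{2}
$$

### B.1 Perfect classification

Let $\chi=1$ if $p\ge q$ and $\chi=-1$ otherwise. With $S(x)=1/(1+e^{-x})$, choose
$$
w=\chi\frac{\mu}{\|\mu\|},\qquad s=\chi\frac{\nu}{\|\nu\|},\qquad \Psi(E)=\log S(Ls^TE/\zeta).
$$
If $\nu=0$, let $s$ be any unit vector. Since $(\log S)'=1-S$, we have $\Psi\in\mathcal F_L$. Also $t=\chi\theta$ and $0<h_{ij}<1$.

The identity $S(x)+S(-x)=1$ gives $h_\pm=\frac12\pm\chi\eta$, where
$$
\eta=\int_0^{L\kappa}\mathbb ES'(x+Lz)\,dx\ \ge\ \min(1,L\kappa)\,P(|z|\le1)\,S'(2)\ \ge\ \frac{\min(1,L\kappa)}{15}.
$$
Here we used $L\le1$ and $S'\ge S'(2)>1/10$ on $[-2,2]$. By (2), each summand of $T_i$ has mean
$$
\frac{\theta(p+q)}2\Big(\frac\Gamma2+\eta\Big)\ \ge\ \delta:=\frac{m\theta\Delta_L}{30}.
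$$
Its absolute value is at most $a_{ij}(1+|z_j|)$, so Lemma A.1 applies with $v=mV$. With $C=170\sqrt V$ we get
$$
P(T_i\le0)\le\exp\Big(-\frac{(n-1)m\theta^2\Delta_L^2}{7200V}\Big)\le n^{-2}.
$$
A union bound over $i$ proves part 1. ∎

### B.2 Failure of perfect classification

Put
$$
c=\frac1{4096V},\qquad \tau=\sqrt{\frac{(1-m)\log n}{2n}},\qquad \varepsilon=e^{-2c(1-m)\log n}.
$$
We must show that the classification is perfect with probability at most $2\sqrt\varepsilon$. We may assume $(1-m)\log n\ge2$, since otherwise this bound exceeds $1$. Then, for large $n$,
$$
n\tau^2\ge1,\qquad \tau\le\min(\sqrt p,\sqrt q),\qquad \tau\le\frac{1-m}2\le1-\sqrt m .\tag{3}
$$
Adding a constant to $\Psi$ does not change the outputs, so we may also assume
$$
\sqrt p\,h_++\sqrt q\,h_-=1 .\tag{4}
$$
Thus $\sqrt{p_{ij}}\,\bar h_{ij}$ is at most $1$ and has mean $1/2$.

The Lipschitz condition enters twice. First, $|\Psi(\nu+\zeta f)-\Psi(-\nu+\zeta f)|\le2L\kappa$ for all $f$, so $|\log(h_+/h_-)|\le2L\kappa$. Since $\tanh$ is increasing and subadditive on $[0,\infty)$,
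$$
\frac{|ph_+-qh_-|}{ph_++qh_-}=\tanh\Big|\frac12\log\frac pq+\frac12\log\frac{h_+}{h_-}\Big|\le\min(1,\Gamma+L\kappa)=\Delta_L.\tag{5}
$$
Second, $|\Psi(E_{ij})-\Psi(y_iy_j\nu)|\le L|s^Tf_{ij}|$, so
$$
\mathbb E[h_{ij}^2\mid y]\le B\,\bar h_{ij}^2,\qquad\text{where } B=\frac{\mathbb Ee^{2L|z|}}{(\mathbb Ee^{-L|z|})^2}.\tag{6}
$$

**Step 1: perturb the edges at one node.** Let $P_*$ be the conditional law given all labels and node features. For a node $i$, obtain $Q_i$ from $P_*$ by changing the probability of each edge $\{i,j\}$ to
$$
\tilde p_{ij}=p_{ij}-\tau\sqrt{p_{ij}}\,\operatorname{sign}(y_iu_j).
$$
By (3), $0\le\tilde p_{ij}\le\min(2p_{ij},\sqrt{p_{ij}})$. The likelihood ratio satisfies
$$
\mathbb E_*\Big[\Big(\frac{dQ_i}{dP_*}\Big)^2\Big]=\prod_{j\ne i}\Big(1+\frac{(\tilde p_{ij}-p_{ij})^2}{p_{ij}(1-p_{ij})}\Big)\le\exp\Big(\frac{n\tau^2}{1-m}\Big)=\sqrt n .
$$
Hence, by Cauchy–Schwarz,
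$$
P_*(T_i\le0)\ge\frac{Q_i(T_i\le0)^2}{\sqrt n}.\tag{7}
$$

**Step 2: the perturbation outweighs the signal.** The mean of $T_i$ under $Q_i$ is $M_i=\sum_{j\ne i}\xi_j$, where
$$
\xi_j=\tilde p_{ij}\bar h_{ij}\,y_iu_j=p_{ij}\bar h_{ij}\,y_iu_j-\tau\sqrt{p_{ij}}\,\bar h_{ij}|u_j| .
$$
As functions of the random labels and node features, the $\xi_j$ are i.i.d. They satisfy $|\xi_j|\le|u_j|$, because $\tilde p_{ij}\le\sqrt{p_{ij}}$.

By (4), $ph_++qh_-\le\sqrt m$. The hypothesis of part 2 says that $\theta\Delta_L\sqrt m\le\sqrt2\,\tau/3\le\tau/2$. So (1), (2) and (5) give
$$
\mathbb E\xi_j\le\frac{\theta\Delta_L\sqrt m}2-\frac{3\tau}8\le-\frac\tau8 .
$$
Call node $i$ *weak* if $M_i\le-n\tau/20$. Apply Lemma A.1 to $-\xi_j$ with $\delta=\tau/8$ and $v=V$. It shows that
$$
P(i\text{ is not weak})\le e^{-(n-1)\tau^2/(512V)}\le\varepsilon .
$$
Let $\mathcal G$ be the event that at least $n/2$ nodes are weak and $\sum_ju_j^2\le3n$. It is determined by the labels and node features. Markov's inequality for the number of nodes that are not weak, and Chebyshev's inequality with (1), give
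$$
P(\mathcal G^c)\le2\varepsilon+10/n .
$$

**Step 3: some weak node errs.** Fix labels and node features in $\mathcal G$. Under $Q_i$ the summands of $T_i$ are independent, so by (6) and (4),
$$
\operatorname{Var}_{Q_i}(T_i)\le\sum_{j\ne i}2p_{ij}\,B\bar h_{ij}^2\,u_j^2\le6Bn .
$$
If $i$ is weak, then $M_i<0$, and $M_i^2\ge n/400$ by (3). The one-sided Chebyshev inequality gives $Q_i(T_i\le0)\ge b$, where $b=1/(1+2400B)$ depends only on $L$. By (7), $P_*(T_i\le0)\ge b^2/\sqrt n$.

Under $P_*$ the variables $Z_{ij}=(a_{ij},E_{ij})$, $i<j$, are independent, and $T_i$ depends only on those at node $i$. Lemma A.2 therefore gives
$$
P_*(T_i>0\text{ for all }i)\le\Big(1-\frac{b^2}{\sqrt n}\Big)^{n/4}\le e^{-b^2\sqrt n/4}.
$$
Since $\varepsilon\ge n^{-1/2}$, for large $n$ the probability of perfect classification is at most
$$
2\varepsilon+\frac{10}n+e^{-b^2\sqrt n/4}\le4\varepsilon .
$$
Finally, $\min(1,4\varepsilon)\le2\sqrt\varepsilon$, which proves part 2. ∎

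## C Proofs for clean and noisy edge features

Since $\rho\to0$, we may assume $C\rho\le1$.

*Proof of Theorem 2.* In part 1 we have $\Delta_1=1$ and $\theta\ge C\rho$. In part 2 we have $\theta\Delta_L\le\|\mu\|/\sigma\le\frac13\rho\sqrt{1-m}$. Apply the corresponding parts of Theorem 1. ∎

*Proof of Proposition 3.* In both examples $m=1/2$ and $\rho=\sqrt{2\log n/n}$.

In the first, $\Gamma=1/(n-1)$, so $\rho/\Gamma=o(n)$. Also $\theta\Delta_L=\Gamma=o(\rho)$, so part 2 of Theorem 1 applies.

In the second, $\Gamma\sim n^{-1/4}$, so $\rho/\Gamma=\omega(n^{-1/3})$. Also $\theta\Delta_1=n^{-1/3}=\omega(\rho)$, so part 1 of Theorem 1 applies. ∎

*Proof of Theorem 4.* In part 1 we have $\Delta_1\ge\max(C\rho,\Gamma)$, so
$$
\theta\Delta_1\ge\min\big(\Delta_1,\ \Gamma\|\mu\|/\sigma\big)\ge C\rho .
$$
If $\Gamma\ge C\rho$, the same holds with $\Delta_0=\Gamma$ in place of $\Delta_1$. In part 2,
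$$
\theta\Delta_L\le(1+LK_0)\,\Gamma\,\|\mu\|/\sigma\le\tfrac13\rho\sqrt{1-m}.
$$
Theorem 1 now gives both parts. If $\Gamma\ge\gamma$ for a constant $\gamma>0$, then $\Gamma\ge C\rho$ for large $n$ and $\kappa\le(K/\gamma)\Gamma$. This proves the last assertion. ∎
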